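# The CDF Query Complexity of Entropy-Optimal Random Variate Generation under a Min-Entropy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The generator of Saad and Lee draws an exact variate from any numerical cumulative distribution function (CDF) over an $n$-bit number format, using the fewest random bits possible on average. It also evaluates the CDF $n$ times per variate. This article determines, up to constant factors, how far that number can be reduced when the CDF is a black box and the generator knows only that no outcome has probability above $2^{d-n}$, where $1\le d\le n$.

In the worst case over such CDFs, the optimal expected number of evaluations is $\Theta(2^d)$ if $2^d\le\sqrt n$, and $\Theta\big(\sqrt{n(1+d-\frac12\log_2 n)}\big)$ otherwise. The upper bound is attained by an exact generator that meets the Knuth–Yao entropy bound with equality. The lower bound holds, up to one evaluation, even with unlimited random bits and total variation error $1/2$. For IEEE 754 formats of growing width $n$, and CDFs whose jumps are at most a fixed power of two times machine epsilon, the optimum is $\Theta(\sqrt{n\log n})$. Some prior information is necessary: a generator that is entropy-optimal for every CDF makes at least $n/2$ expected evaluations on the uniform distribution.

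## 1 Introduction

A generator that is specified by a CDF spends two resources: random bits, and calls to the program that computes the CDF. Saad and Lee [17] minimize the first. Their generator produces an $n$-bit output one bit at a time, follows the specified distribution exactly, and attains the entropy cost of Knuth and Yao [15]. Each output bit costs one CDF evaluation, which we call a *query*. They report that the inexact generators of the GNU Scientific Library run about 2 to 35 times faster, and attribute the gap to the fact that those generators do not compute the CDF.

***Key Challenges.*** Locating an unknown point mass takes $n$ queries, so no saving is possible in general. Discretized continuous distributions are far from point masses, however, since all their probabilities are tiny. If every probability is at most $2^d$ times the uniform probability $2^{-n}$, then rejection sampling [18] needs $O(2^d)$ queries. Rejection wastes random bits, and it loses to bisection as soon as $d$ exceeds $\log_2 n$. Two questions remain. Can any method beat both bisection and rejection? Do exactness and entropy optimality force extra queries?

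***This Work.*** We answer the first question positively and the second negatively, up to constant factors. For example, when $d=\lceil\log_2 n\rceil$, both classical methods need order $n$ queries, whereas the true complexity is $\Theta(\sqrt{n\log n})$. The $n$ queries of Saad and Lee are of optimal order precisely when $d=\Omega(n)$.

Our results concern one variate, with no preprocessing that depends on the CDF. They count expected queries and do not measure running time.

***Contributions.***

**(C1) A reduction from entropy-optimal generation to unordered selection (§4).** Any bijection from initial bit strings to units of probability mass can be completed to a Knuth–Yao tree with $O(d+1)$ further queries. The bijection need not preserve order.

**(C2) An exact generator that beats bisection (§5).** Recursive cycle walking computes such a bijection while skipping most levels of the binary search. The resulting generator remains exact even if the promised bound on the probabilities is false.

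**(C3) A query-optimal generator (§6).** Combining this method with a form of rejection that draws no fresh bits gives the optimal order for every $n$ and $d$.

**(C4) Matching lower bounds (§7).** We construct CDFs on which even crude approximate sampling needs as many queries, up to a constant factor. These CDFs are exactly representable in floating point (§8).

## 2 Overview

### 2.1 The Main Result

Logarithms are to base 2. Put $h=n-d$. Let $\mathcal F(n,d)$ be the class of CDFs on $n$-bit strings that give each outcome probability at most $2^{-h}$; that is, the min-entropy is at least $h$. A member is *flat* if it is uniform on $2^h$ outcomes. Define

$$
\Phi(n,d)=\begin{cases}2^d & \text{if } 2^d\le\sqrt n,\\[2pt] \sqrt{n\,\big(1+d-\tfrac12\log n\big)} & \text{otherwise.}\end{cases}
$$

**Theorem 2.1.** *There is an absolute constant $\gamma>0$ such that the following hold for all integers $1\le d\le n$.*

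*(a) Some generator, given $n$ and $d$, is exact and entropy-optimal for every $F\in\mathcal F(n,d)$ and makes $O(\Phi(n,d))$ expected queries on each such $F$.*

*(b) Suppose that a generator's output is within total variation distance $1/2$ of the target for every flat $F\in\mathcal F(n,d)$. Then on some flat $F$ it makes at least $\gamma\Phi(n,d)-1$ expected queries. If it is exact on all flat CDFs, the bound $\gamma\Phi(n,d)/2$ also holds.*

| Method | Exact | Entropy-optimal | Expected queries on $\mathcal F(n,d)$ |
|---|---|---|---|
| Saad and Lee [17] | yes | yes | $n$ |
| Uniform rejection [18] | yes | no | $\Theta(2^d)$ |
| Theorem 2.1(a) | yes | yes | $O(\Phi(n,d))$ |
| Any method with error at most $1/2$ | not required | not required | at least $\gamma\Phi(n,d)-1$ |

In particular, the complexity is $\Theta(\sqrt{nd})$ whenever $d\ge\log n$.

### 2.2 Why a Square Root Appears

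Here is the intuition. Follow the average density along the nested intervals of a binary search. It is a martingale bounded by $2^d$. Under the target distribution, its squared relative changes have expected sum $O(d)$, so a typical level changes it by a fraction of order at most $\sqrt{d/n}$.

Our generator guesses its output and corrects the guess only where needed. It attends to each level with probability comparable to the change there, for a total of $\sqrt{nd}$.

The lower bound shows that a generator cannot attend to the levels less often. A fluctuation of relative size $\delta$ can conceal a narrow spike of relative mass about $\delta$. The spike is invisible unless the generator hits it or queries on both sides of it at the right scale.

## 3 Preliminaries

Let $N=2^n$ and $[T]=\{0,\dots,T-1\}$. As in [17, §5], any binary number format can be relabeled so that its values are the $n$-bit strings in dictionary order. We identify these with $[N]$.

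It is convenient to shift the CDF by one place and write $F(x)=\Pr(X<x)$ for $0\le x\le N$. A prefix $v\in\{0,1\}^{\le n}$ covers an interval $[x,x')$ of outcomes. Its probability $p(v)=F(x')-F(x)$ costs two queries. We write $\varepsilon$ for the empty prefix, $H(p)$ for the Shannon entropy of $X$, and $[y]_\ell=\lfloor2^\ell y\rfloor\bmod2$ for the $\ell$th binary digit of $y$.

**Definition 3.1.** A *generator* is a deterministic procedure that may adaptively query $F$ and draw independent fair bits, and that returns an outcome almost surely. For fixed $F$, the bit strings on which it halts are the leaves of its *discrete distribution generating (DDG) tree*. It is *exact* for $F$ if it returns each $x$ with probability $p(x)$. It is *entropy-optimal* for $F$ if, in addition, no DDG tree for $p$ has smaller expected depth.

**Theorem 3.2 (Knuth and Yao [15]).** *A DDG tree for $p$ is entropy-optimal if and only if, for all $x$ and $\ell\ge0$, the number of depth-$\ell$ leaves labeled $x$ is $[p(x)]_\ell$.*

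## 4 Entropy-Optimal Generators from Unordered Selection

In §4 and §5, $F$ is arbitrary, $h\in\{0,\dots,n\}$ is a parameter, and $d=n-h$. Let $G(x)=\lfloor2^hF(x)\rfloor$. For a prefix $v$ covering $[x,x')$, put

$$g(v)=G(x')-G(x),\qquad c(v)=\lfloor2^hp(v)\rfloor,\qquad e(v)=g(v)-c(v)\in\{0,1\}.$$

For $|w|<n$, the *carry* at $w$ is $\kappa(w)=c(w)-c(w0)-c(w1)\in\{0,1\}$.

**Definition 4.1.** A *ticket* is a pair $(x,r)$ with $x\in[N]$ and $r\in[g(x)]$. There are $2^h$ tickets. A *selector* is a deterministic procedure that queries $G$ and computes some bijection from $[2^h]$ to the tickets. Its *cost* is its average number of queries over the $2^h$ inputs.

A uniformly random ticket gives $x$ the probability $2^{-h}g(x)$, which is slightly wrong. Algorithm 1 repairs the error. It sends each surplus ticket up the prefix tree until the ticket finds a carry.

```
Algorithm 1: Generate
  z ← the integer formed by h fair bits
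  (x, r) ← Select(z)
  if r < c(x): return x
  u ← x
  loop
      w ← the parent of u
      if κ(w) = 1 and (u = w0 or e(w0) = 0): return Wait(w, h)
      u ← w
```

From the carry, it descends by the refinement rule of Saad and Lee [17, Algorithm 1], which we express using two states.

- **Wait**$(w,\ell)$. Draw a bit $i$. If $[p(wi)]_{\ell+1}=1$, go to Arrive$(wi,\ell+1)$. Otherwise go to Wait$(w,\ell+1)$.
- **Arrive**$(w,\ell)$. If $|w|=n$, return $w$. If exactly one child $wi$ has $[p(wi)]_\ell=1$, go to Arrive$(wi,\ell)$. Otherwise go to Wait$(w,\ell)$.

**Theorem 4.2.** *With any selector, Algorithm 1 is exact for every $F$ and entropy-optimal for every $F\in\mathcal F(n,d)$. Its expected number of queries is at most the selector's cost plus $O(d+1)$.*

Binary search is a selector of cost $n$, and it returns the tickets in order. The next two sections save queries by giving up that order.

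## 5 Selection by Recursive Cycle Walking

We first place all levels of the binary search in a common universe. For an integer $z=\sum_i z_i2^i\ge0$, let

$$v_k(z)=z_0z_1\dots z_{k-1},\qquad r_k(z)=\lfloor z/2^k\rfloor,\qquad A_k=\{z\ge0: r_k(z)<g(v_k(z))\}.$$

The low-order bits of $z$ name a prefix, and the remaining bits give an index within it. Each $A_k$ has $2^h$ elements, and a membership test costs two queries. Moreover $A_0=[2^h]$, and $z\mapsto(v_n(z),r_n(z))$ identifies $A_n$ with the tickets.

For each $v\in\{0,1\}^k$, the sets $A_k$ and $A_{k+1}$ both contain $g(v)$ integers with $v_k(z)=v$. Let $\mathrm{Step}_k:A_k\to A_{k+1}$ fix the common elements and match the others in increasing order, separately for each $v$. This bijection depends only on $g(v0)$ and $g(v1)$, so it costs three queries.

Composing all $n$ steps saves nothing. Algorithm 2 therefore leaves a point where it is whenever it already belongs to the destination set. Any other point follows the composite map repeatedly until it reaches an unclaimed place.

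```
Algorithm 2: Walk(a, b, z)          (a < b and z ∈ A_a)
  if z ∈ A_b: return z
  if b = a + 1: return Step_a(z)
  k ← ⌊(a + b)/2⌋
  repeat z ← Walk(k, b, Walk(a, k, z)) until z ∉ A_a
  return z
```

**Example 5.1.** Let $n=3$, $h=2$, and let $p$ be uniform on $\{000,001,010,110\}$. Then
$$A_0=\{0,1,2,3\},\qquad A_1=\{0,1,2,4\},\qquad A_2=\{0,2,3,4\}.$$
The composite of the first two steps sends $1\mapsto3$ and $3\mapsto4$. In $\mathrm{Walk}(0,2,\cdot)$, the inputs $0,2,3$ return after one membership test. The input $1$ moves to $3$, which is claimed, and then to $4$.

A single walk can be long. However, walks from different inputs are disjoint and visit only points that one of the two halves moves. This bounds their total length (Lemma B.1).

**Theorem 5.2.** *Apply $\mathrm{Walk}(0,h,\cdot)$, omitted if $h=0$, followed by $\mathrm{Step}_h,\dots,\mathrm{Step}_{n-1}$. For every $F$, this is a selector of cost*
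$$O\Big(d+\log 2n+\sqrt{n\,(n-H(p))}\Big).$$

By Theorem 4.2, the resulting generator is always exact, so a false promise affects only its efficiency. Taking $h=n$ gives an exact generator for all CDFs with $O(\log2n+\sqrt{n(n-H(p))})$ expected queries, though without entropy optimality. On $\mathcal F(n,d)$ we have $n-H(p)\le d$, so Theorem 5.2 already has optimal order when $d\ge\log n$.

## 6 Query-Optimal Selection by Rejection without Fresh Bits

Now assume $F\in\mathcal F(n,d)$, so that each outcome has at most one ticket. Where tickets are dense, rejection is cheaper than walking. The CDF lets a rejected input compute its rank among all rejected inputs, and that rank serves as the next proposal.

Number the tickets under a prefix $v$ from left to right as $1,\dots,g(v)$. Each round of Algorithm 3 divides the outcomes under $v$ among the surviving inputs. It then hands out an arithmetic progression of tickets, spaced so that no input receives two.

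```
Algorithm 3: Sieve(v, z)            (z ∈ [g(v)])
  W ← 2^(n−|v|);  T ← g(v);  T' ← T;  R ← 2⌈W/T⌉
  for s = 0, 1, 2, ...
      for i = 0, ..., R − 1
          P ← { j ∈ {1,...,T} : j ≡ 2^s (2i+1)  mod 2^(s+1) R }
          I ← the outcomes under v with offsets in [⌊zW/T'⌋, ⌊(z+1)W/T'⌋)
          if I holds a ticket numbered in P:
              locate it by bisection and return it
          z  ← z − #{tickets numbered in P that lie left of I}
          T' ← T' − |P|
```

**Proposition 6.1.** *If $F\in\mathcal F(n,d)$ and $g(v)\ge1$, then $\mathrm{Sieve}(v,\cdot)$ is a bijection from $[g(v)]$ to the tickets under $v$. It makes $O(2^{n-|v|}/g(v))$ queries on average.*

The final selector walks until the density has grown by a factor $K\ge1$, and then sieves. It tests the density only at the checkpoints $k_i=\min(it,h)$ for $0\le i<B$, where $t=\lceil\sqrt n\rceil$, $B=\lceil h/t\rceil$, and $k_B=h$.

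```
Algorithm 4: Select(z)
  for i = 0, ..., B − 1
      k ← k_i
      if g(v_k(z)) ≥ K·2^(h−k): return Sieve(v_k(z), r_k(z))
      z ← Walk(k_i, k_(i+1), z)
  for k = h, ..., n − 1:  z ← Step_k(z)
  return (v_n(z), r_n(z))
```

**Theorem 6.2.** *Let $1\le d\le n$ and $K=\max(1,2^d/\sqrt n)$. For every $F\in\mathcal F(n,d)$, Algorithm 4 is a selector of cost $O(\Phi(n,d))$. Moreover $d=O(\Phi(n,d))$.*

Theorems 4.2 and 6.2 together prove Theorem 2.1(a).

## 7 Lower Bounds on the Number of CDF Queries

### 7.1 A Random CDF with Concealed Spikes

Write $C=2^d$. The main case is $n\ge288$, $d\le n/2$ and $C\ge512$. Fix $K$ with $64\le K\le C/8$, and set

$$L=\lfloor n/8\rfloor,\qquad \delta=\min\Big\{\tfrac12,\sqrt{(\ln K)/L}\Big\},\qquad \eta=\frac{6}{\delta L}.$$

Since $L\ge36$, we have $\delta L\ge12$ and $\eta\le1/2$. Let $\rho$ be the power of 4 with $\delta K/C\le\rho<4\delta K/C$. Then $\rho\le1/4$.

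A *cell* of depth $k$ is an interval $v=[j4^{-k},(j+1)4^{-k})\subseteq[0,1)$. In this section and Appendix D, $|v|$ denotes its length. The middle half of each cell $v$ of depth less than $L$ is divided into $1/(2\rho)$ cells of length $\rho|v|$, called its *windows*. Each such $v$ receives an independent *label* $\xi_v$. The label is each of $+$ and $-$ with probability $(1-\eta)/2$, and each window of $v$ with probability $2\rho\eta$.

Weights are assigned from the top down, starting with $\omega([0,1))=1$. A cell is *active* if its depth is less than $L$ and $\omega(v)\le K|v|$. An inactive cell divides its weight equally among its four quarters. An active cell follows this rule.

| Label $\xi_v$ | Weights of the quarters, in units of $\omega(v)/4$ | Deposit |
|---|---|---|
| $+$ | $1+\delta,\ 1,\ 1,\ 1-\delta$ | none |
| $-$ | $1-\delta,\ 1,\ 1,\ 1+\delta$ | none |
| window $J$ | $1-\delta,\ 1,\ 1,\ 1-\delta$ | $\delta\omega(v)/2$ on $J$ |

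A window that receives a deposit is a *spike*. Spread each deposit uniformly over its spike, and each depth-$L$ weight uniformly over its cell. This gives a probability measure $\mu$. Let $\mu'$ be obtained by making $\mu$ uniform inside each maximal spike, keeping that spike's mass. The hard CDF is

$$F(x)=2^{-h}\big\lfloor2^h\mu'([0,x/N))\big\rfloor .$$

We say that an outcome $x$ lies in a window if $x/N$ does.

**Proposition 7.1.** *For every choice of labels, $F$ is a flat member of $\mathcal F(n,d)$. Averaged over the labels, $F$ gives probability at least $3/4$ to the outcomes in spikes.*

To the left of its window, a cell in the third row of the table has the same CDF as a cell labeled $-$. To the right, it has the same CDF as a cell labeled $+$. Queries on one side therefore see only an ordinary fluctuation.

**Proposition 7.2.** *Suppose that a generator makes $Q$ queries on average over the labels and its own random bits. Then its output lies in a spike with probability at most*
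$$\Big(\frac{64}{\delta L}+\frac{384K}{C}\Big)(Q+1).$$

Appendix D derives Theorem 2.1(b) by choosing $K$ to balance the two terms.

### 7.2 Entropy Optimality without a Promise

The uniform distribution is the easiest input for Theorem 5.2. It becomes expensive for a generator that must be entropy-optimal on all inputs, because that generator has to rule out a large atom before each new bit.

**Proposition 7.3.** *A generator that is entropy-optimal for every CDF on $n$-bit strings makes at least $n/2$ expected queries on the uniform distribution.*

## 8 Consequences for Floating-Point Formats

Let both the arguments and the values of $F$ be floats with $E\ge2$ exponent bits and $m$ mantissa bits, so that $n=1+E+m$. Fix an integer $a\ge0$, with $a\le m$, and consider the finite-precision CDFs whose jumps are at most $2^{a-m}$.

This condition follows from ordinary error bounds. Suppose the ideal CDF, restricted to the floats, has jumps at most $\alpha2^{-m}$. If a monotone implementation has absolute error at most $\beta2^{-m}$, then any $a\ge\log(\alpha+2\beta)$ is valid.

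Here $h=m-a$ and $d=E+1+a$. Every multiple of $2^{-h}$ in $[0,1]$ is a float, so all flat CDFs belong to this class and both parts of Theorem 2.1 apply. The IEEE 754 binary interchange formats of width $n\ge128$ have $E=\mathrm{round}(4\log n)-13$ [14], which gives the following.

**Corollary 8.1.** *Fix $a\ge0$. For IEEE 754 binary interchange formats of width $n\to\infty$, exact entropy-optimal generation from CDFs with jumps at most $2^{a-m}$ has worst-case expected query complexity $\Theta(\sqrt{n\log n})$.*

**Remark 8.2.** The algorithms need arithmetic on $O(n)$-bit integers and the digits of differences of floats, which [17, §5.3] provides. The sets matched by $\mathrm{Step}_k$ are arithmetic progressions, so they need not be listed. Two properties of [17] are not retained: some integers exceed one machine word, and optimality holds for the whole output but not for each prefix. The constants have not been optimized, and we claim no speedup at 32 or 64 bits.

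## 9 Related Work

***Entropy-Efficient Generation.*** The descent in Algorithm 1 is the rule of Saad and Lee [17], which builds on the tree refinement of Knuth and Yao [15]. Our addition is a way to enter it at depth $h$ without traversing the preceding levels. Draper and Saad [8] use fewer than $H(p)+2$ expected bits given an explicit list of weights. Draper, Harris and Saad [7] extend the interval method [13] to online sampling from approximate CDF oracles. They locate an output $X$ by bisection, with $O(\mathbb E\log X)$ expected queries. The lower bounds of [10] concern memory. Reusing a rejected value, as Algorithm 3 does, is a form of randomness recycling [9, 16].

***Speculative Sampling.*** Anari et al. [1], improving on [2], sample $n$ variables in $\tilde O(\sqrt n)$ parallel rounds from an oracle for arbitrary conditional marginals. They recursively halve the coordinates and bound the cost by a sum of total variation distances. Section 5 shares this outline. Their fallback draws independent samples, and their bound on total queries is $O(n\log n)$ for binary variables. Our fallback follows a bijection, which reduces total queries and uses no random bits. Iterating a bijection until it leaves a set is the classical complementary bijection principle [12], closely related to cycle walking in cryptography [4].

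***Query Complexity.*** Chewi et al. [5] study the queries needed to build rejection envelopes for shape-constrained distributions. Guide tables and approximate inverses [6] speed up inversion using information specific to the target, which our model excludes. The hard CDF in §7 is a modified multiplicative cascade. Its analysis uses the fact that $q$ points are separated at only $O(q)$ scales, an idea familiar from monotonicity testing on the line [3, 11].

## 10 Conclusion

Given a min-entropy bound, the black-box cost of one variate is $\Theta(\Phi(n,d))$ CDF queries. One evaluation per output bit is of optimal order only when the bound falls short of $n$ by a constant fraction. In every regime, the two guarantees of Saad and Lee, exactness and entropy optimality, cost at most a constant factor in queries plus a constant.

## References

1. N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.
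2. N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.
3. A. Belovs. Adaptive lower bound for testing monotonicity on the line. *RANDOM*, 2018.
4. J. Black and P. Rogaway. Ciphers with arbitrary finite domains. *CT-RSA*, 2002.
5. S. Chewi, P. Gerber, C. Lu, T. Le Gouic, and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166, 2021.
6. L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.
7. T. L. Draper, D. G. Harris, and F. A. Saad. Online random sampling with real probabilities. arXiv:2607.13828, 2026.
8. T. L. Draper and F. A. Saad. Efficient rejection sampling in the entropy-optimal range. arXiv:2504.04267, 2025.
9. T. L. Draper and F. A. Saad. Efficient online random sampling via randomness recycling. *SODA*, 2026.
10. T. L. Draper and F. A. Saad. Space-entropy lower bounds for random sampling. arXiv:2607.14503, 2026.
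11. F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *J. Comput. Syst. Sci.* 60, 2000.
12. B. Gordon. Sieve-equivalence and explicit bijections. *J. Combin. Theory Ser. A* 34, 1983.
13. T. S. Han and M. Hoshi. Interval algorithm for random number generation. *IEEE Trans. Inf. Theory* 43, 1997.
14. *IEEE Standard for Floating-Point Arithmetic*. IEEE Std 754-2019.
15. D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, Academic Press, 1976.
16. J. Lumbroso. Optimal discrete uniform generation from coin flips, and applications. arXiv:1304.1916, 2013.
17. F. A. Saad and W. Lee. Random variate generation with formal guarantees. *Proc. ACM Program. Lang.* 9 (PLDI), Article 152, 2025.
18. J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series* 12, 1951.

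## A Deferred Results in §4

**Proof of Theorem 4.2.** *The climb.* Since $g(w)=g(w0)+g(w1)$,

$$e(w0)+e(w1)=e(w)+\kappa(w).\tag{A.1}$$

We claim that the variable $u$ takes the value $v$ for exactly $e(v)$ inputs $z$, and that exactly $\kappa(w)$ inputs enter Wait$(w,h)$.

For an outcome $x$, the selector returns $g(x)-c(x)=e(x)$ tickets with $r\ge c(x)$. Proceed upward by induction. The node $w$ receives $e(w0)+e(w1)$ inputs, at most one from each child. If $\kappa(w)=1$, then at least one arrives by (A.1), and the test retains exactly the leftmost. If $\kappa(w)=0$, it retains none. In both cases $e(w)$ inputs continue. Since $e(\varepsilon)=0$, no input passes the root.

*The descent.* Let $\kappa_\ell(w)=\lfloor2^\ell p(w)\rfloor-\lfloor2^\ell p(w0)\rfloor-\lfloor2^\ell p(w1)\rfloor\in\{0,1\}$. From $[y]_\ell=\lfloor2^\ell y\rfloor-2\lfloor2^{\ell-1}y\rfloor$ we get

$$2\kappa_{\ell-1}(w)+[p(w)]_\ell=[p(w0)]_\ell+[p(w1)]_\ell+\kappa_\ell(w).\tag{A.2}$$

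We claim that, among bit strings of length $\ell$, exactly $\kappa_\ell(w)$ reach Wait$(w,\ell)$ for $\ell\ge h$, and exactly $[p(w)]_\ell$ reach Arrive$(w,\ell)$ for $\ell>h$.

The climb gives the case $\ell=h$. For $\ell>h$, induct on $\ell$ and then on $|w|$. No string reaches Arrive$(\varepsilon,\ell)$, and $[1]_\ell=0$. At a node $w$ with $|w|<n$, the left side of (A.2) counts the incoming strings: two extensions of a string waiting at depth $\ell-1$, and possibly one arrival. There are four cases.

- *The count is 0.* All terms on the right vanish.
- *The count is 1.* There is one arrival, and one term on the right equals 1. The arrival moves to the corresponding child, or waits if that term is $\kappa_\ell(w)$.
- *The count is 2.* There are two extensions. If both child digits are 1, one extension moves to each child and $\kappa_\ell(w)=0$. Otherwise exactly one child digit is 1 and $\kappa_\ell(w)=1$. One extension moves to that child and the other waits.
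- *The count is 3.* All terms on the right equal 1. One extension moves to each child, and the arrival waits.

This proves the claim.

*Exactness and optimality.* The tree has $c(x)$ leaves labeled $x$ at depth $h$, and $[p(x)]_\ell$ at each depth $\ell>h$. Their total probability is $p(x)$. Hence the generator halts almost surely and is exact. If $p(x)\le2^{-h}$, then $c(x)=[p(x)]_h$ and all earlier digits vanish. Theorem 3.2 then gives optimality on $\mathcal F(n,d)$.

*Queries.* The work at one prefix needs only the values of $F$ at its endpoints and midpoint. At most $2^{k+1}$ inputs examine a node $w$ of length $k$ during the climb. The expected number of levels climbed is therefore at most $\sum_{k<n}\min(1,2^{k+1-h})\le d+2$. The descent crosses the same number of levels. ∎

## B Deferred Results in §5

Let $\mathcal I(a,b)$ consist of $(a,b)$ and all pairs obtained from it by repeated halving as in Algorithm 2. For $V\subseteq\{0,1\}^a$ and $a\le i<j\le b$, put
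$$A_i^V=\{z\in A_i:v_a(z)\in V\},\qquad \Delta_V(i,j)=|A_i^V\setminus A_j^V|.$$

**Lemma B.1.** *$\mathrm{Walk}(a,b,\cdot)$ is a bijection $A_a\to A_b$ that preserves $v_a$ and fixes $A_a\cap A_b$. Its total number of queries over all inputs in $A_a^V$ is*
$$O\Big(|A_a^V|+\sum_{(i,j)\in\mathcal I(a,b)}\Delta_V(i,j)\Big).$$

*Proof.* We prove the first statement for each $(i,j)\in\mathcal I(a,b)$ by induction on $j-i$. The case $j=i+1$ is the definition of Step.

Otherwise let $k$ be the midpoint, and let $\varphi:A_i\to A_j$ be the composite of the two halves. It is a bijection that preserves $v_i$. An input $z\in A_i\setminus A_j$ follows the chain $z,\varphi(z),\varphi^2(z),\dots$ until it leaves $A_i$.

Suppose $\varphi^s(z)=\varphi^{s'}(z')$ for two such inputs, with $s\ge s'$. Injectivity gives $\varphi^{s-s'}(z)=z'$. Since $z'$ is outside the image of $\varphi$, we have $s=s'$ and $z=z'$. So the chains are disjoint and never repeat a point. They are therefore finite, and end at distinct points of $A_j\setminus A_i$. As $|A_i|=|A_j|$, the map is a bijection.

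Let $\tau(i,j)$ be the total number of recursive calls, at all depths, made on inputs in $A_i^V$. Each point to which $\varphi$ is applied occurs once and is moved by $\varphi$. It is thus moved by the first half, or fixed by the first half and moved by the second. There are at most $\Delta_V(i,k)+\Delta_V(k,j)$ such points. The arguments passed to each half are distinct, so

$$\tau(i,j)\le2\big(\Delta_V(i,k)+\Delta_V(k,j)\big)+\tau(i,k)+\tau(k,j),\qquad \tau(i,i+1)=0.$$

Hence $\tau(a,b)\le2\sum\Delta_V(i,j)$. Charge each loop test to the call that precedes it. Then every call accounts for $O(1)$ queries. ∎

Let $U_1,\dots,U_n$ be fair bits and put $M_k=2^kp(U_1\dots U_k)$. This is a nonnegative martingale with $M_0=1$. We write $\mathbb E[Y;S]$ for $\mathbb E[Y\mathbf 1_S]$.

**Lemma B.2.** $\;2^{-h}\Delta_V(i,j)\le\mathbb E\big[(M_i-M_j)^+;\,U_1\dots U_a\in V\big]+2^{j+1-h}.$

*Proof.* Fix $u\in\{0,1\}^j$ extending a string of $V$, and let $v$ be its prefix of length $i$. As $z$ ranges over the points of $A_i$ with $v_j(z)=u$, the value $r_j(z)$ ranges over an initial segment of the nonnegative integers. Its length is at most

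$$\lceil2^{i-j}g(v)\rceil\le2^{i-j}(g(v)-1)+1\le2^{h+i-j}p(v)+1.$$

Such a point is in $A_j$ when $r_j(z)<g(u)$, and $g(u)\ge2^hp(u)-1$. So at most $2^{h-j}\big(2^ip(v)-2^jp(u)\big)^++2$ of these points lie outside $A_j$. Sum over $u$. ∎

**Lemma B.3.** *Let $1\le\Lambda\le\infty$. For any $J$ pairs $(i,j)$ whose intervals have disjoint interiors,*
$$\sum_{(i,j)}\mathbb E\big[(M_i-M_j)^+;\,M_i\le\Lambda\big]\le\sqrt{2J\min\{n-H(p),\,1+\ln\Lambda\}}.$$

*Proof.* Let $\psi(y)=y\ln y$ on $[0,\Lambda]$, continued by its tangent line beyond $\Lambda$. Then $\psi$ is convex, $\psi(1)=0$, $\psi(y)\le y\ln y$, and $\psi(y)\le y(1+\ln\Lambda)$. Also $\mathbb E[M_n\ln M_n]=(n-H(p))\ln2$. So $\Psi_k=\mathbb E\psi(M_k)$ is nondecreasing, with $\Psi_0=0$ and $\Psi_n\le\min\{n-H(p),1+\ln\Lambda\}$.

For $0<x\le\Lambda$ we have $\psi''\ge1/x$ on $(0,x)$. Thus, for all $y\ge0$,

$$\psi(y)\ge\psi(x)+\psi'(x)(y-x)+\frac{((x-y)^+)^2}{2x}.$$

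For $x>\Lambda$ the same holds without the last term. If $M_i=0$ then $M_j=0$. Substitute $x=M_i$ and $y=M_j$, and take expectations. The linear term vanishes, which leaves

$$\mathbb E\Big[\frac{((M_i-M_j)^+)^2}{M_i};\,0<M_i\le\Lambda\Big]\le2(\Psi_j-\Psi_i).$$

Since $\mathbb EM_i=1$, Cauchy–Schwarz bounds the summand for $(i,j)$ by $\sqrt{2(\Psi_j-\Psi_i)}$. A second application bounds the sum by $\sqrt{2J\Psi_n}$. ∎

**Proof of Theorem 5.2.** The map is a bijection by Lemma B.1, and the final steps cost $O(d)$. Suppose $h\ge1$. At recursion depth $s\le\lceil\log h\rceil$ there are at most $2^s$ pairs. They have disjoint interiors and distinct right endpoints $j\le h$, so their terms $2^{j+1-h}$ sum to at most 4. By Lemmas B.2 and B.3 with $\Lambda=\infty$, this depth contributes at most $\sqrt{2^{s+1}(n-H(p))}+4$ to $2^{-h}\sum\Delta_{\{\varepsilon\}}(i,j)$. Sum over $s$ and apply Lemma B.1. ∎

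## C Deferred Results in §6

**Proof of Proposition 6.1.** For fixed $s$, the sets $P$ partition the numbers in $\{1,\dots,T\}$ that are odd multiples of $2^s$. Over all rounds, they therefore partition $\{1,\dots,T\}$.

We maintain the following invariant. At the start of a round, $T'$ is the number of tickets belonging to this and later rounds, and the surviving inputs hold each value $z\in[T']$ exactly once.

Consider a round of phase $s$ with $T'\ge1$. The multiples of $2^{s+1}$ are still unassigned, so
$$T'\ge\max(1,\lfloor T/2^{s+1}\rfloor)\ge T/2^{s+2}.$$
The intervals $I$ for $z\in[T']$ partition the outcomes under $v$. Each has length at most $\lceil2^{s+2}W/T\rceil\le2^{s+1}R$. Since an outcome has at most one ticket, $I$ holds at most $2^{s+1}R$ consecutively numbered tickets, and hence at most one from $P$.

Each ticket of $P$ is thus returned for exactly one value of $z$. Every other $z$ is reduced by the number of successful values below it. This restores the invariant and proves bijectivity.

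A round needs only the values of $G$ at the two ends of $I$, besides those at the ends of $v$. The fraction of inputs that reach phase $s$ is $\lfloor T/2^s\rfloor/T\le2^{-s}$. That phase costs at most $2R$ queries, plus at most $s+1+\lceil\log R\rceil$ for a bisection. The average total is $O(R)=O(W/T)$. ∎

**Proof of Theorem 6.2.** Put $Y=2^d/\sqrt n$. If $Y\le1$, then $K=1$ and the algorithm calls $\mathrm{Sieve}(\varepsilon,z)$ immediately. Its cost is $O(2^d)$, and $d\le2^d=\Phi(n,d)$.

Now let $K=Y>1$, so that $\Phi(n,d)=\sqrt{n(1+\log K)}$. Since $\log K\le n$, we have $d=\log K+\frac12\log n=O(\Phi(n,d))$.

The selector sees only $G$, so we may replace $F$ by $2^{-h}G$. The test at checkpoint $k$ then reads $2^kp(v)\ge K$. For $0\le q\le B$, let $S_q$ be the event that $M_{k_0},\dots,M_{k_q}$ are all less than $K$. Let $V_q\subseteq\{0,1\}^{k_q}$ be the corresponding set of prefixes.

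*Bijectivity.* By induction using Lemma B.1, the arguments of $\mathrm{Walk}(k_q,k_{q+1},\cdot)$ run once through $A_{k_q}^{V_q}$. A prefix $v$ at which the test first succeeds therefore receives each index in $[g(v)]$ once, and Sieve maps these onto the tickets under $v$. The final steps map the remaining points onto the remaining tickets.

*Cost outside the recursion.* Whenever Sieve is called, $2^{n-|v|}/g(v)\le2^d/K=\sqrt n$. The checkpoints and the initial calls to Walk cost $O(B)=O(\sqrt n)$. The final steps cost $O(d)$.

*Cost of the recursion.* By Lemmas B.1 and B.2, it remains to bound

$$\sum_{q<B}\ \sum_{(i,j)\in\mathcal I(k_q,k_{q+1})}\Big(\mathbb E[(M_i-M_j)^+;S_q]+2^{j+1-h}\Big).$$

Over all blocks, recursion depth $s\le\lceil\log t\rceil$ has at most $B2^s$ pairs, with disjoint interiors. As before, the terms $2^{j+1-h}$ total $O(\log2n)$. We split each expectation according to whether $M_i\le2K$.

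Since $Bt\le2n$, Lemma B.3 bounds the parts with $M_i\le2K$ by

$$\sum_{s\le\lceil\log t\rceil}\sqrt{2B2^s(1+\ln2K)}=O\big(\sqrt{n(1+\log K)}\big).$$

For the other parts, write $M'=M_{k_{q+1}}$. When $M_i>2K$,

$$\mathbb E[M'\mathbf 1_{M'\ge K}\mid U_1,\dots,U_i]\ge M_i-K\ge M_i/2.$$

It follows that

$$\mathbb E[(M_i-M_j)^+;S_q,\,M_i>2K]\le\mathbb E[M_i;S_q,\,M_i>2K]\le2\,\mathbb E[M';S_q\setminus S_{q+1}]=2\,\mathbb E[M_n;S_q\setminus S_{q+1}].$$

Each block has fewer than $2t$ pairs, the events $S_q\setminus S_{q+1}$ are disjoint, and $\mathbb EM_n=1$. These parts therefore total at most $4t=O(\sqrt n)$. ∎

## D Deferred Results in §7

**Proof of Proposition 7.1.** *Flatness.* The ratio $\omega(v)/|v|$ grows only from an active cell to its quarters, and by a factor of at most $3/2$. So every cell has $\omega(v)\le2K|v|\le C|v|/4$. This bounds the density of $\mu'$ outside the spikes.

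The deposit on a spike $J'$ is at most $\delta K|J'|/(2\rho)\le C|J'|/2$. Let $J$ be a maximal spike. It is a cell, and $\mu(J)$ equals $\omega(J)$ plus the mass placed in $J$ by deposits of its proper ancestors. Their spikes have distinct lengths, all powers of 4. By maximality, those that meet $J$ lie inside it. Hence

$$\mu(J)\le\frac C4|J|+\frac C2\cdot\frac43|J|\le C|J|.$$

So $\mu'$ has density at most $C$, and $2^h\mu'([0,x/N))$ increases by at most $2^hC/N=1$ when $x$ increases by one. Every jump of $F$ is therefore $0$ or $2^{-h}$.

*Mass of the spikes.* From one depth to the next, the sum $\sum_v\omega(v)^2/|v|$ grows by a factor of at most $1+\delta^2/2$. Up to depth $L$ it is thus at most $e^{L\delta^2/2}\le\sqrt K$. An inactive cell of depth less than $L$ has $\omega(v)\le\omega(v)^2/(K|v|)$. So the inactive cells of any one such depth weigh at most $K^{-1/2}\le1/8$ in total.

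Let $W_k$ be the expected total weight at depth $k$. A cell's label is independent of its weight, so an active cell deposits an expected fraction $\eta\delta/2=3/L$ of its weight. Therefore

$$W_{k+1}-\tfrac18\le(1-3/L)\big(W_k-\tfrac18\big),\qquad\text{and so}\qquad W_L\le\tfrac18+e^{-3}<0.18.$$

The spikes thus have expected $\mu'$-mass more than $0.82$.

Every window has length at least $\rho4^{-L}\ge\delta2^{-3n/4}\ge2^{-n}$, because $\delta\ge12/L\ge2^{-n/4}$. Its endpoints are therefore multiples of $1/N$. There are fewer than $4^L\le2^{n/4}$ maximal spikes, and rounding removes less than $2^{-h}\le2^{-n/2}$ from each. The total loss is below $2^{-n/4}<0.07$. ∎

Suppose a point $y\in[0,1)$ lies in no window that is the label of a cell. For each cell $v\ni y$ of depth less than $L$, define the *view* of $v$ from $y$ as follows. If $\xi_v$ is a sign, the view is that sign. If $\xi_v$ is a window, the view is $-$ when $y$ is to its left and $+$ when $y$ is to its right.

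**Lemma D.1.** *For such $y$, the value $\mu'([0,y))$ is determined by $y$ and its views.*

*Proof.* Since $y$ is in no spike, $\mu'([0,y))=\mu([0,y))$. Let $v_0\supset\dots\supset v_L$ be the cells containing $y$. Let $\beta_k$ be the weight of the quarters of $v_k$ to the left of $v_{k+1}$, plus the deposit of $v_k$ if that lies to the left of $y$. Then

$$\mu([0,y))=\sum_{k<L}\beta_k+\omega(v_L)\frac{|v_L\cap[0,y)|}{|v_L|}.$$

It suffices to show that $\beta_k$ and $\omega(v_{k+1})$ are determined by $y$, $\omega(v_k)$ and the view of $v_k$. The weight determines whether $v_k$ is active, and an inactive cell ignores its label. So let $v_k$ be active and labeled by a window $J$.

If $y$ is to the left of $J$, it lies in one of the first three quarters. These have the same weights as under the label $-$, and the deposit is not counted.

If $y$ is to the right of $J$, it lies in one of the last three quarters. These have the same weights as under the label $+$. The first quarter and the deposit are both counted. Together they weigh $(1+\delta)\omega(v_k)/4$, as the first quarter does under $+$. ∎

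**Proof of Proposition 7.2.** We may assume $Q<\infty$ and discard queries of $F(N)=1$. Fix the generator's random bits; we average over them at the end. Its *probes* are the points $x/N$ for each queried $x$, followed by the point corresponding to its output.

A pair $(v,J)$, with $J$ a window of $v$, is *tested* once $J$ meets the convex hull of the probes made so far in $v$. An *exposure* occurs when a pair with $\xi_v=J$ is tested. An output in a spike implies an exposure.

*Each test is unlikely to cause the first exposure.* Before any exposure, all probes in a cell $v$ have the same view $s_v$. A *history* records the probes so far, the fact that there has been no exposure, and these views. By Lemma D.1, a history determines all answers so far, and hence the next probe.

By induction on the number of probes, a history of positive probability occurs exactly when the label of each probed cell $v$ is one of the following:

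- the sign $s_v$;
- a window to the right of all probes in $v$, if $s_v=-$;
- a window to the left of all probes in $v$, if $s_v=+$.

These are separate conditions on independent labels, and each has probability at least $(1-\eta)/2\ge1/4$. Hence for every pair $(v,J)$,

$$\Pr(\xi_v=J\mid\text{history})\le8\rho\eta.$$

The history also determines which new pairs the next probe tests. Summing over probes, the probability of an exposure is at most $8\rho\eta$ times the expected number of tested pairs.

*Few pairs are tested.* Consider a run with $q$ probes. Let $\lambda_v$ be the length of the hull of the probes in $v$. A probed cell has at most $\lambda_v/(\rho|v|)+2$ tested windows, and at most $Lq$ cells of depth less than $L$ are probed.

Sort the probes. Then $\lambda_v$ is the sum of the gaps between neighboring probes that both lie in $v$. The cells containing a given gap are nested, each is four times as long as the next, and all are at least as long as the gap. So one gap contributes at most $4/3$ to $\sum_v\lambda_v/|v|$. The number of tested pairs is therefore at most $\big(\frac4{3\rho}+2L\big)q$.

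Since $\mathbb Eq\le Q+1$, an exposure has probability at most $8\eta\big(\frac43+2\rho L\big)(Q+1)$. Substitute $\eta=6/(\delta L)$ and $\rho<4\delta K/C$. ∎

**Proof of Theorem 2.1(b).** Let $Q^*$ be the generator's largest expected number of queries on a flat CDF. We show that $Q^*+1=\Omega(\Phi(n,d))$.

*Case 1: $n<288$ or $C<512$.* Here $\Phi(n,d)$ is bounded by an absolute constant.

*Case 2: $n\ge288$ and $d>n/2$.* Divide $[N]$ into $2^d$ intervals of length $2^h$, and let $p$ be uniform on one chosen at random. Each query has at most three possible answers. For fixed random bits, the generator therefore has at most $3^q$ possible outputs after at most $q$ queries.

Take $q=\lfloor(d-2)/2\rfloor$. The generator returns a point of the chosen interval within $q$ queries with probability at most $3^q2^{-d}\le1/4$. It must return such a point with probability at least $1/2$. Hence $Q^*\ge q/4=\Omega(n)$, while $\Phi(n,d)=O(n)$.

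*Case 3: $n\ge288$, $d\le n/2$ and $C\ge512$.* Let $Y=C/\sqrt n$ and $K=\max(64,\sqrt Y)$. Then $K\le C/8$. By Proposition 7.1 and the accuracy assumption, the output lies in a spike with probability at least $3/4-1/2$. Proposition 7.2 gives

$$Q^*+1\ge\frac1{1792}\min\{\delta L,\ C/K\}.$$

Since $\log K\le n$, we have $\delta L=\min\{L/2,\sqrt{L\ln K}\}=\Omega(\sqrt{n\log K})$.

If $Y\le1$, then $K=64$ and $C\le\sqrt n$, so the minimum is $\Omega(C)$. If $Y>1$, then $\log K=\Omega(1+\log Y)$ and $C/K\ge\sqrt{nY}/64$, so the minimum is $\Omega(\sqrt{n(1+\log Y)})$. In both cases it is $\Omega(\Phi(n,d))$.

Thus $Q^*\ge\gamma\Phi(n,d)-1$ for an absolute constant $\gamma>0$.

Finally, since $d\ge1$, every outcome has probability zero under some flat CDF. A generator that is exact on all flat CDFs can therefore never halt without a query. For it, $Q^*\ge\max(1,\gamma\Phi(n,d)-1)\ge\gamma\Phi(n,d)/2$. ∎

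**Proof of Proposition 7.3.** By Theorem 3.2, every run on the uniform CDF draws exactly $n$ bits. For $0\le\ell<n$, let $Z_\ell$ be the set of points in $\{1,\dots,N-1\}$ that some run queries before drawing its $(\ell+1)$st bit. Put $Z_{-1}=\emptyset$.

Suppose $|Z_\ell|<2^\ell$. Then two consecutive points $x<x'$ of $Z_\ell\cup\{0,N\}$ satisfy $x'-x\ge2^{-\ell}N$. Move all the probability of $[x,x')$ to the outcome $x$. The new CDF agrees with the uniform one on $Z_\ell\cup\{0,N\}$, so every run still draws more than $\ell$ bits. But now $p(x)\ge2^{-\ell}$, so Theorem 3.2 requires a leaf of depth at most $\ell$. This contradiction shows that $|Z_\ell|\ge2^\ell$.

Each point of $Z_\ell\setminus Z_{\ell-1}$ is queried with probability at least $2^{-\ell}$. The expected number of queries is therefore at least

$$\sum_{\ell<n}2^{-\ell}\big(|Z_\ell|-|Z_{\ell-1}|\big)\ \ge\ \sum_{\ell<n}2^{-\ell-1}|Z_\ell|\ \ge\ \frac n2.\qquad∎$$
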